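\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\red}{red}
\def\R{\mathbb{R}}

\title{A deterministic dropping rule for oracle-based\\ robust combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study vertex dropping in the simplicial decomposition method of Bettiol, Buchheim, De Santis, and Rinaldi for the convex relaxation of min-max-robust combinatorial problems. With their dropping rule, the method terminates with probability one if the uncertainty set is finite and randomly perturbed. We show that it can need $2^{\Omega(n)}$ iterations for $n$ binary variables and four scenarios, also under small perturbations. We then propose a deterministic rule that applies to every compact uncertainty set. If the cost vectors have affine dimension~$d$, it keeps at most $2(d+2)^2$ vertices and reaches an exact optimum after $O_d((n\log^2 n)^{d+1})$ iterations. For any fixed number of scenarios, this is a polynomial bound, independent of the numerical data, attained with a constant number of vertices. The master problem is neither perturbed nor stabilized. For finite termination alone, $d+2$ vertices suffice.
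\end{abstract}

\section{Introduction}

In robust combinatorial optimization, one looks for a solution whose worst cost over a given set of scenarios is as small as possible. For a nonempty feasible set $X\subseteq\{0,1\}^n$ and a nonempty compact uncertainty set $U\subseteq\R^{n+1}$, the problem reads
\begin{equation}\label{R}\tag{R}
\min_{x\in X}\; f(x),\qquad f(x):=\max_{(c_0,c)\in U}\; c^\top x+c_0 .
\end{equation}
It is typically NP-hard even when linear optimization over~$X$ is easy; see the survey~\cite{BK18}. Bettiol, Buchheim, De Santis, and Rinaldi~\cite{BBDR} solve it by branch-and-bound, accessing~$X$ only through a linear optimization oracle. Their lower bounds come from the relaxation
\begin{equation}\label{C}\tag{C}
\min_{x\in\conv(X)}\; f(x),
\end{equation}
which they solve by \emph{simplicial decomposition} (SD). In each iteration, a master problem minimizes~$f$ over the convex hull of a set $V\subseteq X$. A subgradient certifying optimality for the master problem is passed to the linear oracle, and the answer is added to~$V$.

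To keep the master problem small, one needs a \emph{dropping rule}. For differentiable objectives, vertices of weight zero can be discarded~\cite{vH77,HLV87}. For non-differentiable objectives, the design of such rules is a known difficulty~\cite{BY11}, and the variant \texttt{SD-DROP} that discards all vertices of weight zero may cycle. The main theorem of~\cite{BBDR}, Theorem~3, states that \texttt{SD-DROP} terminates with probability one if~$U$ is finite and all scenario entries are randomly perturbed. It gives no bound on the number of iterations. Even without dropping, the proof in~\cite{BBDR} only yields the bound~$|X|$.

In this paper, we remove both the perturbation and the finiteness of~$U$, and we bound the number of iterations. Let~$d$ be the dimension of the affine hull of the cost vectors $\{c\mid (c_0,c)\in U\}$, so that $d\le\min\{n,m-1\}$ for $m$ scenarios. Our main result, Theorem~\ref{th:main}, concerns a deterministic rule based on the age of the vertices. With at most $2(d+2)^2$ vertices in the master problem, SD solves~\eqref{C} exactly in
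\[
O_d\big((n\log^2 n)^{d+1}\big)
\]
iterations, where the hidden constant depends only on~$d$. The set~$U$ need not be polyhedral or rational. Apart from the dropping rule, the only change to the method of~\cite{BBDR} is that ties between subgradients are broken in a fixed way. A new rule is necessary for such a result: we show that \texttt{SD-DROP} can take $2^{\Omega(n)}$ iterations for $d=3$, with probability one.

Several earlier approaches limit the memory of such methods. In dual terms, SD is Kelley's cutting plane method. The classical rules for dropping cuts~\cite{Top70,EZ71} either need a curvature assumption or do not bound the number of cuts kept. The limited-memory method of Zhou, Gupta, and Udell~\cite{ZGU18} relies on a strongly convex term in the objective, and bundle methods~\cite{Kiw95} obtain a similar effect by stabilizing the master problem. For~\eqref{C}, Besan\c{c}on and Kurtz~\cite{BK24} smooth the objective and reach accuracy~$\varepsilon$ with $O(1/\varepsilon^2)$ oracle calls; their overview lists no bound for SD. We know of no earlier bound that is independent of~$|X|$ and holds for unstabilized SD with a general non-differentiable objective and a bounded number of vertices.

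If one gives up the subgradient of the master problem, other methods become available. For rational data, the ellipsoid method solves~\eqref{C} in oracle-polynomial time~\cite{BK17}, and Vaidya's method~\cite{Vai96} keeps only $O(d)$ cuts. Their dependence on~$d$ is much better than ours, but their iteration counts grow with the accuracy or the encoding length. Parametric search~\cite{NPT92} avoids this in fixed dimension, but needs access to the internal steps of the oracle. The results closest to ours concern a single Lagrange multiplier, which corresponds to $d=1$. For this case, a logarithmic bound in terms of the data is due to Mehlhorn and Ziegelmann~\cite{MZ00}, and a strongly polynomial bound to J\"uttner~\cite{Jut05}; see also Radzik's analysis of Newton's method~\cite{Rad92}.

Section~\ref{sec:bounds} presents the dropping rule and its analysis. Section~\ref{sec:bb} discusses its use in branch-and-bound, and Section~\ref{sec:conclusion} lists some open questions.

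\section{Computing lower bounds with bounded memory}\label{sec:bounds}

We first fix the choice of the subgradient and identify the vertices that must be kept to prevent cycling; see Section~\ref{sec:general}. In Section~\ref{sec:rule}, we show that keeping only these can be exponentially slow, and we describe which further vertices our rule keeps. The iterations are counted in Section~\ref{sec:count}. Throughout, we assume $n\ge2$ and set $D:=d+2$.

\subsection{General approach}\label{sec:general}

The tools of this subsection, least-norm tie-breaking and bases, are standard for LP-type problems~\cite{MSW96,Ame94} and have been used for cutting planes in~\cite{BNA14}.

For $u=(c_0,c)$, write $u(x):=c^\top x+c_0$. A \emph{pair} is an element $p=(u,z)$ of $\conv(U)\times\R$. It \emph{satisfies} a set~$V$ if $u(v)\ge z$ for all $v\in V$. For finite nonempty~$V$, the minimax theorem shows that the largest~$z$ in a pair satisfying~$V$ equals $\min_{x\in\conv(V)}f(x)$. Using the Euclidean norm, define
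\[
(u,z)\succ(u',z')\quad:\Longleftrightarrow\quad z>z',\ \text{ or }\ z=z'\text{ and }\|u\|<\|u'\|.
\]
For every~$p'$, the set of pairs $p\succ p'$ is convex. Moreover, a nonempty compact convex set has a unique point of least norm. Hence there is a pair~$p(V)$ satisfying~$V$ such that $p(V)\succ p$ for every other pair~$p$ satisfying~$V$.

As in~\cite{BBDR}, we use two oracles. Given~$c$, the oracle LIN-O returns any minimizer of $c^\top x$ over~$X$. Given~$V$, the oracle SIM-O returns a minimizer~$x$ of~$f$ over $\conv(V)$, written as a convex combination of~$V$, and the pair $p(V)=(u,z)$. With $u=(c_0,c)$, we have $z\le u(x)\le f(x)=z$. Thus~$c$ is a subgradient of~$f$ at~$x$, and $c^\top(v-x)\ge0$ for all $v\in V$. So~$c$ is one of the answers allowed in~\cite{BBDR}. For finite~$U$, the oracle SIM-O amounts to a linear program, followed by a convex quadratic program in case of ties.

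Starting from a finite nonempty set $V^1\subseteq X$, iteration~$k$ of SD calls SIM-O for~$V^k$ and obtains $x^k$ and $p^k=(u^k,z^k)$. It then calls LIN-O with the cost vector~$c^k$ of~$u^k$ and obtains~$\hat x^k$. The \emph{gap} is $\gamma_k:=z^k-u^k(\hat x^k)$. Since $u^k\le f$, we have
\begin{equation}\label{eq:gap}
z^k-\gamma_k\;\le\;\min_{x\in\conv(X)}f(x)\;\le\;f(x^k)=z^k .
\end{equation}
If $\gamma_k=0$, the algorithm stops with the optimal solution~$x^k$.

A \emph{basis} of~$V$ is an inclusion-minimal nonempty set $B\subseteq V$ with $p(B)=p(V)$. It can be found with at most~$|V|$ calls to SIM-O, by trying to delete each vertex in turn.

\begin{lemma}\label{lem:basis}
Every basis has at most $d+1$ elements.
\end{lemma}
\begin{proof}
Let~$B$ be a basis. The linear map $((c_0,c),z)\mapsto(c,c_0-z)$ sends all pairs into an affine space of dimension $d+1$. In this space, let~$H$ be the image of $\{p\mid p\succ p(B)\}$, and let $H_v:=\{(c,y)\mid c^\top v+y\ge0\}$ for $v\in B$. These convex sets have no common point. By Helly's theorem, the same holds for a subfamily of at most $d+2$ sets. This subfamily contains~$H$, because all~$H_v$ contain the image of~$p(B)$. It also contains some~$H_v$, because $H\ne\emptyset$. We obtain a nonempty set $B'\subseteq B$ with $|B'|\le d+1$ that is satisfied by no pair $p\succ p(B)$. Hence $p(B')=p(B)$, and $B'=B$ by minimality.
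\end{proof}

\begin{theorem}\label{th:finite}
Suppose that every iteration~$k$ with $\gamma_k>0$ chooses a basis~$B^k$ of~$V^k$ and a set~$V^{k+1}$ with
\[
B^k\cup\{\hat x^k\}\;\subseteq\;V^{k+1}\;\subseteq\;V^k\cup\{\hat x^k\}.
\]
Then $p^k\succ p^{k+1}$, and~$\hat x^k$ belongs to every basis of~$V^{k+1}$. In particular, for every compact~$U$, the rule $V^{k+1}:=B^k\cup\{\hat x^k\}$ solves~\eqref{C} in finitely many iterations with $|V^k|\le d+2$ for all $k\ge2$.
\end{theorem}
\begin{proof}
The pair~$p^{k+1}$ satisfies~$B^k$. It differs from $p^k=p(B^k)$, which does not satisfy~$\{\hat x^k\}$. Hence $p^k\succ p^{k+1}$. A basis of~$V^{k+1}$ without~$\hat x^k$ would be contained in~$V^k$ and thus satisfied by~$p^k$, which contradicts $p^k\succ p^{k+1}$. Finally, no set~$V^k$ can occur twice, and~$X$ is finite.
\end{proof}

Suppose that the optimal weights in the master problem are unique, and that the master problem over their support has a unique dual solution~$u$. Then this support is the only basis, and the last rule in Theorem~\ref{th:finite} agrees with \texttt{SD-DROP}. Note also that $d+1$ vertices may be needed just to write down the optimum, as for $f(x)=\max_i x_i$ on the unit vectors of~$\R^{d+1}$.

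\subsection{A dropping rule based on age}\label{sec:rule}

The following example shows that keeping only a basis is too aggressive, and that small perturbations do not help.

\begin{example}\label{ex:slow}
Let $\ell\ge2$, $L:=2^\ell-1$, and $n:=7\ell+3$. Split the variables into three blocks of length $2\ell+1$ and one block of length~$\ell$. Let $y_0,y_1,y_2,y_3$ be the linear functions that read these blocks as binary numbers, and consider the four scenarios given by
\[
f=\max\{y_0,\;y_1,\;y_2,\;1-y_3\}.
\]
Let $X:=\{0,v_2,\dots,v_L\}$, where $y_3(v_s)=s$ and, for $j\in\{0,1,2\}$,
\[
y_j(v_s)=\begin{cases}
s^2&\text{if }j\equiv s\pmod 3,\\
2s^2&\text{if }j\equiv s-1\pmod 3,\\
2s^2-s&\text{if }j\equiv s-2\pmod 3.
\end{cases}
\]
Fix~$s$ and let $j\equiv s-1$. On the segment from~$0$ to~$v_s$, we have $f(\alpha v_s)=\max\{2s^2\alpha,\,1-s\alpha\}$, with the unique minimizer $\alpha=1/(2s^2+s)\in(0,1)$. Exactly two scenarios are active there, and the unique dual solution is $u=(y_j+2s(1-y_3))/(2s+1)$. Up to a positive factor, $u-z$ equals
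\[
g_s:=y_j-2s\,y_3 .
\]
We make two observations.
\begin{itemize}
\item For $s\ge3$, the unique minimizer of~$g_s$ over~$X$ is~$v_{s-1}$. Indeed, for $t\equiv s-1$ we have $g_s(v_t)=(t-s)^2-s^2$, whose least value $1-s^2$ is attained only at $t=s-1$. For all other~$t$, we have $g_s(v_t)\ge2t^2-(2s+1)t\ge-(2s+1)^2/8>1-s^2$. Also $g_s(0)=0$.
\item For $s<L$, we have $g_s(v_{s+1})=s+1>0$. So the master problem over $\{0,v_{s+1},v_s\}$ has the same unique solution as the one over $\{0,v_s\}$, and~$v_{s+1}$ gets weight zero.
\end{itemize}
Start \texttt{SD-DROP} from $V^1=\{0\}$. Only the last scenario is active at~$0$, so LIN-O returns~$v_L$. By the two observations, the subsequent sets are
\[
\{0,v_L\},\quad\{0,v_L,v_{L-1}\},\quad\{0,v_{L-1},v_{L-2}\},\quad\dots,\quad\{0,v_3,v_2\}.
\]
The algorithm thus performs at least $L=2^{(n-3)/7}-1$ iterations. All these master problems have primal and dual nondegenerate optimal solutions, and all answers of LIN-O used above are unique. Therefore the same sets occur after every sufficiently small perturbation of the scenarios. For a uniform perturbation from a small enough box, which is allowed in~\cite[Theorem~3]{BBDR}, the lower bound holds with probability one.
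\end{example}

In the example, the subgradients return every three iterations to almost the same place, and the vertices that would have prevented this are already gone. Our rule therefore remembers parts of a few earlier bases. As such loops may be nested, it does so on $d+1$ time scales. The vertices are selected by means of the following weights.

\begin{lemma}\label{lem:weights}
Let~$B$ be a basis and $\emptyset\ne N\subseteq B$. Then there is $\beta\in\R^N_+$ with $\sum_{v\in N}\beta_v=1$ such that
\[
\sum_{v\in N}\beta_v\,(u(v)-z)\le0
\]
for every pair $(u,z)\succ p(B)$ that satisfies $B\setminus N$.
\end{lemma}
\begin{proof}
The vectors $(u(v)-z)_{v\in N}$ of these pairs form a convex set, which is nonempty by the minimality of~$B$. It does not meet~$\R^N_+$, by the definition of~$p(B)$. A separating hyperplane yields a nonzero $\beta\ge0$ with the stated inequality, and we normalize~$\beta$.
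\end{proof}

These weights are multipliers of the master problem. If an optimal convex combination of~$B$ has positive total weight on~$N$, its normalized restriction to~$N$ can be used. Otherwise, for finite~$U$, one takes the multipliers of the quadratic program that breaks the tie. We assume that SIM-O provides such weights; Remark~\ref{rem:noweights} gives a variant that does not need them.

Choose cost vectors $a_0,\dots,a_d$ of scenarios in~$U$ whose affine hull contains all cost vectors, and define
\[
\pi(v):=(1,a_0^\top v,\dots,a_d^\top v)\in\R^D .
\]
For every pair $(u,z)$, the value $u(v)-z$ is a linear function of~$\pi(v)$. Let $\mu\ge0$ be a finitely supported vector of weights on~$X$. By Carath\'eodory's theorem for cones, there is a vector $\red(\mu)\ge0$, supported on at most~$D$ elements of $\supp\mu$, that yields the same sum $\sum_v\mu_v\pi(v)$. We write~$\mathbf 1_v$ for the unit weight on~$v$.

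In iteration~$k$, the \emph{birth date} $b(v)$ of $v\in V^k$ is the last $t<k$ with $\hat x^t=v$, or zero if there is none. Vertices enter only as answers of LIN-O, so
\begin{equation}\label{eq:birth}
v\in V^t\qquad\text{for all $t$ with } b(v)<t\le k.
\end{equation}
For each $r\in\{0,\dots,d\}$, Algorithm \texttt{SD-AGE} maintains a time stamp~$\tau_r$, a vertex set~$W_r$, and a weight vector~$\mu_r$. Every iteration $k\ge2$ that does not stop is given a \emph{level}~$r$. The iterations of each level are grouped, in order of occurrence, into \emph{rounds} of $D+1$ iterations.

\begin{algorithm}[ht]
\caption{\texttt{SD-AGE}}
\DontPrintSemicolon
choose a finite nonempty set $V^1\subseteq X$\;
set $\tau_r:=1$, $W_r:=\emptyset$, $\mu_r:=0$ for $r=0,\dots,d$\;
\For{$k=1,2,\dots$}{
  obtain $x^k$, $p^k$, and a basis $B^k$ of $V^k$ from SIM-O\;
  obtain $\hat x^k$ from LIN-O with objective $c^k$\;
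  \lIf{$\gamma_k=0$}{return $x^k$}
  \If{$k\ge2$}{
    let the level $r$ be the least index with $|\{v\in B^k\mid b(v)<\tau_r\}|\le r$\;
    set $N^k:=\{v\in B^k\mid b(v)\ge\tau_r\}$, and then $\tau_r,\dots,\tau_d:=k$\;
    let $\beta^k$ be the weights of Lemma~\ref{lem:weights} for $B^k$ and $N^k$\;
    let $w^k\in N^k$ be a vertex of largest weight\;
    \eIf{$k$ is the last iteration of its round}{
      set $W_r:=\emptyset$ and $\mu_r:=0$\;
    }{
      set $W_r:=W_r\cup\{w^k\}$ and $\mu_r:=\red\big(\mu_r+\beta^k-\tfrac1D\mathbf 1_{w^k}\big)$\;
    }
  }
  set $V^{k+1}:=B^k\cup\{\hat x^k\}\cup\bigcup_{i=0}^d\,(W_i\cup\supp\mu_i)$\;
}
\end{algorithm}

Let us check that the algorithm is well defined. By induction, all stored vertices belong to~$V^k$, so Theorem~\ref{th:finite} applies. At the beginning of iteration $k\ge2$, we have $\tau_0\le\dots\le\tau_d\le k-1$. The basis~$B^k$ has at most $d+1$ elements and contains~$\hat x^{k-1}$, whose birth date is $k-1$. Hence a level $r\le d$ exists and $N^k\ne\emptyset$. The weight of~$w^k$ exceeds~$1/D$, so the argument of $\red$ is nonnegative. Finally, $W_r$ and $\supp\mu_r$ have at most~$D$ elements each, which gives
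\begin{equation}\label{eq:size}
|V^{k+1}|\le D+2D(D-1)\le2(d+2)^2 .
\end{equation}

\subsection{Number of iterations}\label{sec:count}

The idea of the analysis is as follows. After division by the gap, the slack functions of the iterations are bounded on all vertices of significant weight. As long as the set of vertices on which they are bounded does not shrink, they must start to repeat approximately. The stored vertices exclude a whole round of such repetitions. It then remains to count how often this set can shrink.

Fix~$K$ such that $\gamma_1,\dots,\gamma_K>0$. For $t\le K$, choose a linear function~$\sigma_t$ on~$\R^D$ with
\[
\sigma_t(\pi(v))=\frac{u^t(v)-z^t}{\gamma_t}.
\]
We abbreviate $\sigma_t(\pi(v))$ to $\sigma_t(v)$. By the properties of the two oracles,
\begin{equation}\label{eq:slack}
\sigma_t\ge-1\ \text{ on }X,\qquad\sigma_t(\hat x^t)=-1,\qquad\sigma_t\ge0\ \text{ on }V^t .
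\end{equation}

An \emph{$r$-run} is a maximal interval of iterations in $\{2,\dots,K\}$ whose levels are all at least~$r$. For the next three lemmas, fix an $r$-run. Let~$k_0$ be the iteration preceding it, and let $k_1<\dots<k_M$ be its iterations of level exactly~$r$. Our aim is to bound~$M$.

Either $k_0=1$, or~$k_0$ has level less than~$r$. So $\tau_r=k_{s-1}$ at the beginning of iteration~$k_s$. Write $w_s:=w^{k_s}$, and let~$t_s$ be the birth date of~$w_s$ in iteration~$k_s$. Then
\[
k_{s-1}\le t_s<k_s\qquad\text{and}\qquad w_s=\hat x^{t_s}.
\]
We set $q_s:=\sigma_{t_s}$.

\begin{lemma}\label{lem:past}
For $1\le e\le s\le M$, we have
\[
\sum_v\beta^{k_s}_v\,q_e(v)\le0,\qquad|q_e(w_s)|\le D,\qquad q_s(w_s)=-1 .
\]
\end{lemma}
\begin{proof}
Let $G:=B^{k_s}\setminus N^{k_s}$, so that $|G|\le r$. We claim that all vertices in~$G$ were born before~$k_0$. For $r=0$, there is nothing to show. For $r\ge1$, we have $\tau_{r-1}=k_0$ throughout the run. By the minimality of the level, at least~$r$ vertices of~$B^{k_s}$ were born before~$k_0$. As $k_0\le k_{s-1}$, they lie in~$G$, and so they exhaust~$G$.

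Since $k_0\le t_e<k_s$, we get $G\subseteq V^{t_e}$ from~\eqref{eq:birth}, and $p^{t_e}\succ p^{k_s}$ from Theorem~\ref{th:finite}. Lemma~\ref{lem:weights} now yields the first inequality. Together with $q_e\ge-1$ on~$X$, it implies $\beta^{k_s}_{w_s}\,q_e(w_s)\le1$, and hence $-1\le q_e(w_s)\le D$. The last statement is part of~\eqref{eq:slack}.
\end{proof}

Define the constants
\[
\eta:=\frac1{3\,(D+1)!\,D^{D+3}},\qquad
\Gamma:=(D+1)\Big(\big(2D/\eta^2\big)^D+2\Big)=2^{O(D^2\log D)} .
\]
Let $Y\subseteq\R^D$ be a compact set containing~$\pi(X)$, to be chosen later, and let
\[
S_s:=\{y\in Y\mid |q_e(y)|\le D/\eta\ \text{ for }e=1,\dots,s\}.
\]
Then $S_1\supseteq\dots\supseteq S_M$, and $S_s$ contains $\pi(w_s)\ne0$ by Lemma~\ref{lem:past}. If the linear span of a compact set~$S$ has dimension~$\rho$, let $\vol(S)$ be the largest $\rho$-dimensional volume of a parallelepiped spanned by~$\rho$ vectors of~$S$. We call an index interval $[i,j]\subseteq[1,M]$ \emph{stable} if $S_i$ and~$S_j$ have the same span and $\vol(S_j)\ge\frac12\vol(S_i)$. Vectors of maximum volume will serve as a coordinate system, as in the barycentric spanners of~\cite{AK08}.

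\begin{lemma}\label{lem:stable}
A stable interval contains at most~$\Gamma$ indices.
\end{lemma}
\begin{proof}
Let $[i,j]$ be stable, and let $y_1,\dots,y_\rho\in S_j$ attain $\vol(S_j)$. By Cramer's rule, every $y\in S_i$ is a linear combination of $y_1,\dots,y_\rho$ with coefficients in $[-2,2]$. For $e\in[i,j]$, the vector $(q_e(y_1),\dots,q_e(y_\rho))$ lies in $[-D/\eta,D/\eta]^\rho$. Partition this cube into at most $(2D/\eta^2)^D$ cubical cells of side length~$\eta$, and assign~$e$ to the cell of its vector. If $e$ and~$e'$ have the same cell, then
\begin{equation}\label{eq:close}
|q_e(y)-q_{e'}(y)|\le2D\eta\qquad\text{for all }y\in S_i .
\end{equation}

Suppose that $[i,j]$ has more than~$\Gamma$ indices. Then $k_i,\dots,k_j$ contain more complete rounds than there are cells. So one of these rounds, say $k_a,\dots,k_{a+D}$, uses no new cell: each of the indices $a,\dots,a+D$ has the same cell as some index in $[i,a-1]$. In particular, $a>i$. We claim that
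\begin{equation}\label{eq:small}
0\le q_e(w_s)\le3D^3\eta\qquad\text{for }a\le s<e\le a+D .
\end{equation}

Fix~$e$. Take $W_r$ and~$\mu_r$ as they are at the end of iteration~$k_{e-1}$, and set
\[
\nu:=\mu_r+\frac1D\sum_{s=a}^{e-1}\mathbf 1_{w_s}.
\]
The round started with $W_r=\emptyset$ and $\mu_r=0$, so the update rule gives
\begin{equation}\label{eq:sum}
\sum_v\nu_v\,\pi(v)=\sum_{s=a}^{e-1}\sum_v\beta^{k_s}_v\,\pi(v).
\end{equation}
The first coordinate of~\eqref{eq:sum} shows $\sum_v\nu_v\le D$. The support of~$\nu$ is $W_r\cup\supp\mu_r$ and has at most~$2D$ elements. It is contained in~$V^{k_{e-1}}$, and it is kept until iteration~$k_e$. Hence it is contained in~$V^{t_e}$, and
\begin{equation}\label{eq:kept}
q_e\ge0\quad\text{on }\supp\nu .
\end{equation}

Let $H:=\{v\mid\nu_v\ge\eta\}$. For every index $e'<a$, Lemma~\ref{lem:past} and~\eqref{eq:sum} give $\sum_v\nu_v\,q_{e'}(v)\le0$. Since $q_{e'}\ge-1$ on~$X$, it follows that
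\[
\nu_v\,q_{e'}(v)\le D\ \text{ for all }v,\qquad\sum_{v\in H}\nu_v\,q_{e'}(v)\le2D\eta .
\]
The first inequality, for all $e'<a$, shows $\pi(H)\subseteq S_{a-1}\subseteq S_i$. Now choose $e'\in[i,a-1]$ with the same cell as~$e$. By~\eqref{eq:close} and the second inequality,
\[
\sum_{v\in H}\nu_v\,q_e(v)\le2D\eta+2D^2\eta\le3D^2\eta .
\]
All terms on the left are nonnegative by~\eqref{eq:kept}. For $a\le s<e$, we have $\nu_{w_s}\ge1/D\ge\eta$, so $w_s\in H$. This proves~\eqref{eq:small}.

Consider the matrix $A=(q_e(w_s))_{a\le s,e\le a+D}$. It has order $D+1$ and rank at most~$D$, because the~$q_e$ are linear functions on~$\R^D$. By Lemma~\ref{lem:past} and~\eqref{eq:small}, its diagonal entries are~$-1$ and all entries have absolute value at most~$D$. Every permutation other than the identity uses an entry with $s<e$. Hence
\[
|\det A|\ge1-\big((D+1)!-1\big)\,D^D\cdot3D^3\eta>0,
\]
a contradiction.
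\end{proof}

We next bound the number of stable intervals needed to cover the run. Part~(a) of the following lemma plays the role of Goemans' lemma on geometrically decreasing sums in~\cite{Rad92}. Let~$T$ be the least positive integer with $2^T>(T+1)^{n+1}$, so that $T=O(n\log n)$. Let~$\Delta$ be the difference between the largest and the smallest value of $u(v)$ for $u\in U$ and $v\in X$.

\begin{lemma}\label{lem:cover}
For a suitable choice of~$Y$, the indices $1,\dots,M$ can be partitioned into at most~$\Lambda$ stable intervals, where
\begin{itemize}
\item[(a)] $\Lambda=TD\lceil\log_2(TD)\rceil$ in general;
\item[(b)] $\Lambda=D+D^2\log_2(DnC)$ if $a_0,\dots,a_d$ are integer vectors with entries of absolute value at most $C\ge1$;
\item[(c)] $\Lambda=1+D\log_2(1/\varepsilon)$ if $0<\varepsilon<1$ and $\gamma_1,\dots,\gamma_K>\varepsilon\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
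Partition the indices greedily from the left into maximal stable intervals. Let $Z_1\supseteq\dots\supseteq Z_J$ be the sets~$S_i$ at their left endpoints. From each~$Z_l$ to the next, either the dimension of the span drops, or the span stays the same and the volume is more than halved. We have to show $J\le\Lambda$.

(a) Take $Y=\pi(X)$ and $h:=D\lceil\log_2(TD)\rceil$. We first show that, whenever $l+h\le J$, there are $y\in Z_l$ and a linear function~$g$ with
\begin{equation}\label{eq:shrink}
g(y)=1\qquad\text{and}\qquad|g|\le1/T\ \text{ on }Z_{l+h}.
\end{equation}
If the spans of $Z_l$ and~$Z_{l+h}$ differ, we can choose~$g$ to vanish on~$Z_{l+h}$. Otherwise, let~$\rho$ be their dimension, and consider the coordinate functions with respect to~$\rho$ vectors attaining $\vol(Z_{l+h})$. By Cramer's rule, they are bounded by~$1$ in absolute value on~$Z_{l+h}$. If they were all bounded by~$T$ on~$Z_l$, we would get
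\[
\vol(Z_l)\le\rho!\,T^\rho\vol(Z_{l+h})\le2^h\vol(Z_{l+h}),
\]
which is false. Rescaling one of them gives~\eqref{eq:shrink}.

Suppose that $J>Th$. Applying~\eqref{eq:shrink} for $l=1,h+1,\dots,(T-1)h+1$, we obtain $v_1,\dots,v_T\in X$ and linear functions $g_1,\dots,g_T$ with
\[
g_i(\pi(v_i))=1,\qquad|g_i(\pi(v_j))|\le1/T\quad\text{for }j>i .
\]
Let $\xi\in\{-1,0,1\}^T$ be nonzero, with first nonzero entry~$\xi_i$. Then $|g_i(\sum_j\xi_j\pi(v_j))|\ge1-(T-1)/T>0$. Since $\pi(v)$ is linear in $(1,v)$, it follows that $\sum_j\xi_j(1,v_j)\ne0$. So the $2^T$ subset sums of the vectors $(1,v_j)$ are pairwise distinct. They all lie in $\{0,\dots,T\}^{n+1}$, which contradicts the choice of~$T$.

(b) Take $Y=\pi(X)$ again. Its elements are integer vectors of norm at most~$DnC$. A squared volume is a Gram determinant, and hence a positive integer. Thus $1\le\vol(Z_l)\le(DnC)^D$. For each of the at most~$D$ possible dimensions, there are therefore at most $1+D\log_2(DnC)$ sets~$Z_l$.

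(c) Take $Y=\pi(X)\cup\varepsilon\pi(X)$. Since $z^t=u^t(x^t)$, we have $|\sigma_t|\le\Delta/\gamma_t<1/\varepsilon$ on~$X$. Hence every~$S_s$ contains $\varepsilon\pi(X)$. So all~$Z_l$ have the same span, and their volumes lie between $\varepsilon^D\vol(\pi(X))$ and $\vol(\pi(X))$.
\end{proof}

\begin{theorem}\label{th:main}
Let $X\subseteq\{0,1\}^n$ be nonempty, and let~$U$ be a nonempty compact set whose cost vectors have affine dimension~$d$. For every initial set~$V^1$ and all valid answers of LIN-O, Algorithm \texttt{SD-AGE} satisfies $|V^k|\le2(d+2)^2$ for $k\ge2$ and has the following properties.
\begin{itemize}
\item[(a)] It stops with an exact optimizer of~\eqref{C} after $O_d\big((n\log^2n)^{d+1}\big)$ iterations.
\item[(b)] If the cost vectors in~$U$ are integer with entries of absolute value at most $C\ge1$, it stops after $O_d\big(\log^{d+1}(nC)\big)$ iterations.
\item[(c)] For every $\varepsilon\in(0,1)$, it reaches a gap $\gamma_k\le\varepsilon\Delta$ within $O_d\big(\log^{d+1}(2/\varepsilon)\big)$ iterations. This holds for every nonempty compact set $X\subseteq\R^n$.
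\end{itemize}
In each case, an explicit bound is $1+(1+\Gamma\Lambda)^{d+1}$, with~$\Lambda$ as in the corresponding part of Lemma~\ref{lem:cover}. The iteration bounds remain valid if~$V^{k+1}$ retains arbitrary further elements of~$V^k$.
\end{theorem}
\begin{proof}
The size bound is~\eqref{eq:size}, and optimality at termination follows from~\eqref{eq:gap}. Suppose that the first~$K$ gaps are positive or, for~(c), larger than~$\varepsilon\Delta$. By Lemmas~\ref{lem:stable} and~\ref{lem:cover}, every $r$-run contains at most $\Gamma\Lambda$ iterations of level~$r$. Removing them leaves at most $\Gamma\Lambda+1$ intervals, each of which is an $(r+1)$-run. Let~$\ell_r$ be the largest length of an $r$-run, or zero if there is none. Then
\[
\ell_r+1\le(\Gamma\Lambda+1)(\ell_{r+1}+1)\quad\text{for }r=0,\dots,d,\qquad\ell_{d+1}=0 .
\]
Hence $K=\ell_0+1\le(\Gamma\Lambda+1)^{d+1}$, which proves the three bounds.

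In this argument, the assumption that~$X$ is binary or finite enters only through parts~(a) and~(b) of Lemma~\ref{lem:cover}. Moreover, apart from~\eqref{eq:size}, we only used that~$V^{k+1}$ contains the prescribed vertices and is contained in $V^k\cup\{\hat x^k\}$. This proves the remaining statements.
\end{proof}

For $m$ scenarios with arbitrary real entries, Theorem~\ref{th:main} gives $O_m((n\log^2n)^m)$ iterations with at most $2(m+1)^2$ vertices. On Example~\ref{ex:slow}, part~(b) gives $O(n^4)$ iterations with at most~$50$ vertices. By the last statement of the theorem, the iteration bounds also apply to SD without dropping, when ties are broken as in Section~\ref{sec:general}.

\begin{remark}\label{rem:noweights}
The weights~$\beta^k$ and the map~$\pi$ serve only to compress the stored information. Instead, one may keep, on each level, all sets~$N^k$ of the current unfinished round. Their union contains $W_r\cup\supp\mu_r$ for any choice of the weights, so the iteration bounds of Theorem~\ref{th:main} still hold. This variant keeps at most $D+D(D-1)^2\le(d+2)^3$ vertices. It needs only the bases, the birth dates, and the number~$d$.
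\end{remark}

\section{Using \texttt{SD-AGE} within branch-and-bound}\label{sec:bb}

The branch-and-bound scheme of~\cite{BBDR} for Problem~\eqref{R} exploits warm starts and early pruning, and both are compatible with the new rule. Fixing variables replaces~$X$ by a subset and leaves~$U$ unchanged, so Theorem~\ref{th:main} holds at every node. As the initial set is arbitrary, a node may start from those vertices of its parent that remain feasible, with the time stamps and stored sets reset. By~\eqref{eq:gap}, every iteration yields a valid lower bound for the original, unperturbed problem. If the value of the relaxation at a node exceeds the incumbent value by~$\varepsilon\Delta$, part~(c) of the theorem shows that the node is pruned after $O_d(\log^{d+1}(2/\varepsilon))$ calls to LIN-O. These statements concern the work per node; they do not bound the number of nodes.

\section{Conclusion}\label{sec:conclusion}

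Simplicial decomposition for robust combinatorial optimization can drop vertices without any perturbation, for every compact uncertainty set. Keeping a basis guarantees termination, but may take exponentially many iterations with only four scenarios. Keeping $O(d^2)$ vertices, selected by age and weight, makes the number of iterations polynomial in~$n$ for every fixed~$d$, whatever the data.

The constant hidden in Theorem~\ref{th:main} is $2^{O(D^3\log D)}$, so the iteration bounds are informative only for small~$d$, and we have not tested the rule computationally. We do not know whether $O(d)$ vertices suffice for a bound of the same kind, or whether the exponent $d+1$ can be reduced.

\end{document}
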